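\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xcolor,mdframed,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\lsub}{\ell_{\mathrm{sub}}}
\DeclareMathOperator{\conv}{conv}

\title{Limits of Inverse Learning from Imperfect Equilibria\\ in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utilities fitted to observed play should predict profiles that are nearly stable in the true game. Feik, Pinson and Paccagnan showed that a convex suboptimality loss controls prediction in strongly monotone games, with a guarantee that degrades as the monotonicity modulus $\mu$ decreases. We determine how much of this degradation is unavoidable. Consider bounded, smooth, linearly parametrized games with own-action smoothness $L$, and $N$ independent observations at which players can gain $\eps$ on average by deviating. First, we give a one-pass algorithm whose predictions have true exploitability $O(\min\{1,\sqrt\Delta/\mu,\Delta/\mu^3\})$, where $\Delta=L\eps+1/N$, in any dimension. Second, for $L$ below an absolute constant, we prove a matching lower bound for all learners, in dimension $O(N)$. Third, for the same range of $L$ and assuming that learning parity with noise is hard, we show that no polynomial-time learner beats the bound with $\Delta=L\eps$ by more than a constant factor, although exponential time achieves $O(\eps)$. Under these conditions, the suboptimality loss has the best worst-case noise floor of any efficient method, up to a constant, when $L\eps\ge\mu^4$. A two-player example shows that it is not optimal as $\eps\to0$.
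\end{abstract}

\section{Introduction}

Inverse game theory estimates the utilities of interacting agents from their observed actions. The estimate is then used to forecast or recommend play in new situations. A basic test of such a prediction is its \emph{exploitability}: the total amount that the real players would gain by deviating from it unilaterally. Since observed play is itself only close to equilibrium, one would like predictions that are about as stable as the data.

Existing estimators minimize a variational inequality residual \cite{bertsimas}, the distance to the predicted solution \cite{aswani}, or the suboptimality of the observed actions under the fitted utilities \cite{esfahani,goktas}. Feik, Pinson and Paccagnan \cite{feik} study the last approach in contextual games, where the loss is the Nikaido--Isoda gap \cite{nikaido}. For $\mu$-strongly monotone games with $L$-smooth utilities, they prove that this convex loss is at least $\mu-L/2$ times the squared prediction error, and they minimize it by mirror descent. The guarantee disappears as $\mu\to0$.

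Two known results suggest that $\mu$ might be unnecessary when predictions are judged by exploitability. For a single agent, online gradient descent matches the quality of the observed decisions with no dependence on curvature or dimension \cite{barmann}; see \cite{cai} for recent dimension-dependent bounds. For any number of agents, the weighting method of Joshi et al.\ \cite{joshi}, applied to a net of parameters, also needs no curvature, but it takes exponential time. Lower bounds on exploitability are known for imitation learning in Markov games \cite{tang,freihaut,bergerault}, where a central obstacle is that deviations reach unobserved states. They do not address one-shot strongly monotone games with a known parametrization.

This paper shows that the dependence on $\mu$ is real, and finds it up to constant factors. Define
\begin{equation}\label{eq:omega}
\omega(\Delta):=\min\Big\{1,\ \frac{\sqrt\Delta}{\mu},\ \frac{\Delta}{\mu^3}\Big\}.
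\end{equation}
For the normalized games of Assumption~\ref{ass:reg}, and $N$ independent observations of mean exploitability at most $\eps$, we obtain three results.

\begin{mdframed}[hidealllines=true,backgroundcolor=blue!10]
\textbf{C1.} A projected update, with one equilibrium computation per observation, achieves exploitability $O(\omega(L\eps+1/N))$ for any number of players and parameters. Its noise floor is linear in $\eps$ as $\eps\to0$, whereas that of the suboptimality loss can be of order $\sqrt\eps$.
\end{mdframed}

\begin{mdframed}[hidealllines=true,backgroundcolor=blue!10]
\textbf{C2.} For all $0<\mu\le L\le2^{-12}$, every learner incurs $\Omega(\omega(L\eps+1/N))$ on a three-player quadratic model with $O(N)$ parameters. When $L=\mu$, a two-player zero-sum model suffices.
\end{mdframed}

\begin{mdframed}[hidealllines=true,backgroundcolor=blue!10]
\textbf{C3.} In the same range, if learning parity with noise (LPN) is hard, every polynomial-time learner incurs $\Omega(\omega(L\eps))$ with any polynomial number of observations. This holds even though all best responses are convex quadratic programs of polynomial size. In particular, for $L\eps\ge\mu^4$, no efficient method improves on the worst-case noise floor of the suboptimality loss by more than a constant factor.
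\end{mdframed}

\section{Exploitability of Predicted Play}

\subsection{Model and Data}

We use the setting of \cite{feik}. Given a signal $s$, player $i\in\{1,\dots,P\}$ chooses $x_i\in\X_i(s)$ and receives
\[
U_i(x,s;\theta)=\theta^\top\varphi_i(x,s),\qquad \theta\in\Theta\subset\R^d .
\]
The features are continuous in $x$ and differentiable in $x_i$. The pseudo-gradient $F=(-\nabla_{x_i}U_i)_i$ then has the form $F(\theta;x,s)=\Phi(x,s)\theta$ for a known matrix $\Phi$. A \emph{model} consists of $\Theta$, the features, and the sets $\X(s)=\prod_i\X_i(s)$. Norms are Euclidean or spectral, and all maps are taken to be measurable.

\begin{assumption}[Regular model]\label{ass:reg}
For some $0<\mu\le L\le1$ and every signal $s$:
\begin{enumerate}
\item The sets $\Theta$ and $\X_i(s)$ are non-empty, compact and convex. The set $\Theta$ lies in the unit ball, and $\X(s)$ has diameter at most $1$.
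\item On $\X(s)$, we have $\|\Phi(x,s)\|\le1$ and $\|\Phi(x,s)-\Phi(x',s)\|\le\|x-x'\|$.
\item For $\theta\in\Theta$, the map $F(\theta;\cdot,s)$ is $\mu$-strongly monotone, and $\nabla_{x_i}U_i$ is $L$-Lipschitz in $x_i$.
\end{enumerate}
\end{assumption}

The third item is the hypothesis of \cite[Thm.~1]{feik}, and the bounds in the first two fix the scale. Each $\theta\in\Theta$ has a unique equilibrium $x(\theta,s)$. The suboptimality loss of a profile $x$ is
\[
\lsub(\theta;x,s)=\sum_{i}\max_{z_i\in\X_i(s)}\big[U_i(z_i,x_{-i},s;\theta)-U_i(x,s;\theta)\big].
\]
We drop $s$ when it is fixed.

The observations $(\hat x^t,s^t)$, $t=1,\dots,N$, are independent copies of a pair $(\hat x,s)$ with $\hat x\in\X(s)$. An \emph{$\eps$-imperfect instance} consists of a law for this pair and a true parameter $\ts\in\Theta$ such that
\[
\E\,\lsub(\ts;\hat x,s)\le\eps .
\]

\subsection{Measuring Predictions}

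A \emph{learner} knows the model, $\mu$, $L$ and $\eps$. From the observations it builds a possibly randomized predictor $\pi(s)\in\X(s)$. The predictor need not come from a fitted parameter.

\begin{definition}[Risk]
The risk of a learner is
\[
\E\,\lsub(\ts;\pi(s),s),
\]
where the expectation is over the data, the learner's randomness, and a fresh signal $s$.
\end{definition}

Thus the training loss of \cite{feik} evaluates observed play in the fitted game, while the risk evaluates predicted play in the true game.

\subsection{Relation to Existing Guarantees}

We first record standard facts about the regularized gap function of Fukushima \cite{fukushima},
\[
G(\theta;x):=\max_{z\in\X}\Big[F(\theta;x)^\top(x-z)-\tfrac\mu2\|x-z\|^2\Big].
\]

\begin{lemma}[Gap inequalities]\label{lem:gap}
In a regular model, for all $\theta\in\Theta$ and $x\in\X$,
\begin{align}
\lsub(\theta;x)&\le G(\theta;x)\le\min\big\{1,\tfrac L\mu\lsub(\theta;x)\big\},\label{eq:gap1}\\
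\tfrac{\mu^2}{2L}\|x-x(\theta)\|^2&\le\lsub(\theta;x)\le2\|x-x(\theta)\|.\label{eq:gap2}
\end{align}
Moreover, $\lsub$ is $\frac32$-Lipschitz in $\theta$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

The constant $\mu^2/(2L)$ is positive and is never smaller than the constant $\mu-L/2$ of \cite{feik}. By the right side of \eqref{eq:gap2}, our lower bounds on the risk also apply, up to a factor of two, to the mean distance from the true equilibrium. The two sides together give the following guarantee for the approach of \cite{feik}.

\begin{proposition}[Suboptimality estimator]\label{prop:sub}
Consider an $\eps$-imperfect instance of a regular model. If $\hat\theta\in\Theta$ satisfies $\E\,\lsub(\hat\theta;\hat x,s)\le\eps'$ with $\eps'\ge\eps$, then the predictor $x(\hat\theta,\cdot)$ has risk at most $\min\{1,6\sqrt{L\eps'}/\mu\}$.
\end{proposition}
\begin{proof}
By the left side of \eqref{eq:gap2}, both $x(\hat\theta,s)$ and $x(\ts,s)$ are at mean distance at most $\sqrt{2L\eps'}/\mu$ from $\hat x$. Apply the triangle inequality and the right side of \eqref{eq:gap2}. The bound $1$ is in \eqref{eq:gap1}.
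\end{proof}

A minimizer of the expected loss has $\eps'=\eps$, and stochastic subgradient descent gives $\eps'=\eps+O(N^{-1/2})$. The resulting bound can be far larger than $\eps$. By contrast, the two benchmarks from the introduction do not involve $\mu$. They are adaptations of \cite{barmann} and \cite{joshi}, respectively.

\begin{proposition}[Benchmarks]\label{prop:bench}
On $\eps$-imperfect instances of a regular model:
\begin{enumerate}
\item If $P=1$, online gradient descent has risk at most $\eps+N^{-1/2}$.
\item For any $P$, a learner that maintains at most $(3N)^d$ weights has risk at most $2\eps+7d\ln(3N)/N$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{Projected Updates via Equilibrium Oracles}

Algorithm~\ref{alg} adapts the single-agent update of \cite{barmann} to games. Unlike the mirror descent of \cite{feik}, which compares each observation with unilateral best responses, it compares the observation with the full predicted equilibrium. We write $\Pi_\Theta$ for the projection onto $\Theta$.

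\begin{algorithm}[h]
\caption{Equilibrium residual updates}\label{alg}
\begin{algorithmic}[1]
\State $\theta_1=\Pi_\Theta(0)$
\For{$t=1,\dots,N$}
\State $x^t=x(\theta_t,s^t)$
\State $g_t=\Phi(\hat x^t,s^t)^\top(\hat x^t-x^t)$
\State $\theta_{t+1}=\Pi_\Theta(\theta_t-\frac\mu2 g_t)$
\EndFor
\State \Return $x(\theta_t,\cdot)$ for a uniformly random $t\le N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
On every $\eps$-imperfect instance of a regular model, Algorithm~\ref{alg} has risk at most
\[
11\,\omega(L\eps+1/N).
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The algorithm uses neither $\eps$ nor $L$. With $\Delta=L\eps+1/N$, its bound is constant for $\Delta\ge\mu^2$, of order $\sqrt\Delta/\mu$ for $\mu^4\le\Delta\le\mu^2$, and of order $\Delta/\mu^3$ for $\Delta\le\mu^4$. The last regime does not follow from a bound on distances, because leaving an active constraint has a first-order cost. The proof controls that cost separately.

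\section{Lower Bounds via Audit Games}

\subsection{The Audit Game}

Both lower bounds use one family of games. Two agents jointly choose a sign, and an auditor can punish them unless they commit to the correct one. In the data they always commit, so the auditor stays idle and her means of punishment is never displayed.

Fix $0<\mu\le L\le2^{-12}$ and $0<\gamma\le\frac14$. The parameter set is
\[
\Theta=\{(\tau,a,v):\ \tau=\tfrac12,\ \|a\|\le\tfrac12,\ \|v\|\le\tfrac12\},
\]
with $v\in\R^m$. A signal specifies a coordinate $j$ of $a$ and two compact convex sets $Y_+,Y_-\subset\R^m$. These sets contain $0$ and lie in the ball of radius $\frac14$. The agents choose $u_1,u_2\in[-\gamma,\gamma]$, and the auditor chooses $y=(y_+,y_-)\in Y_+\times Y_-$. With $u=(u_1+u_2)/2$, let
\begin{align*}
V={}&\tfrac12\big[(\gamma-u)\,v^\top y_++(\gamma+u)\,v^\top y_--a_ju\big]\\
&+\tau\mu\big(u_1^2+u_2^2-\|y\|^2\big)+\tau(L-\mu)(u_1-u_2)^2 .
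\end{align*}
The auditor's utility is $V$, and each agent's utility is $-V$. If $L=\mu$, then $V$ is additively separable in $u_1$ and $u_2$. Merging the agents then leaves $\lsub$ unchanged and gives a two-player zero-sum game.

We say that $v$ \emph{certifies} the sign $\sigma\in\{\pm1\}$ at a signal if
\[
\max_{w\in Y_\sigma}v^\top w\ge\tfrac1{64}
\quad\text{and}\quad
\max_{w\in Y_{-\sigma}}v^\top w\le0 .
\]

\begin{lemma}[Audit game]\label{lem:audit}
The audit game is a regular model. Let $\theta=(\frac12,a,v)\in\Theta$, and suppose that $v$ certifies $\sigma$ and that $\sigma a_j\ge0$. Then:
\begin{enumerate}
\item The profile $\hat x_\sigma=(\sigma\gamma,\sigma\gamma,0)$ satisfies
\[
\lsub(\theta;\hat x_\sigma)\le(\mu\gamma-\sigma a_j/4)_+^2/L .
\]
\item Every profile $x$ with $\sigma u\le0$ satisfies
\[
\lsub(\theta;x)\ge2^{-12}\min\{\gamma,\gamma^2/\mu\}.
\]
\end{enumerate}
\end{lemma}
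\begin{proof}
See Appendix.
\end{proof}

The profile $\hat x_\sigma$ reveals only one bit. It remains to choose signals for which this bit is hard to predict.

\subsection{A Statistical Lower Bound}

We first build $Y_\pm$ from a code. Feldman \cite{feldman} used codes in a similar way to construct Lipschitz convex functions for stochastic optimization.

\begin{theorem}[All learners]\label{thm:stat}
Let $0<\mu\le L\le2^{-12}$, $\eps\ge0$ and $N\ge1$. There is an audit game with $d=14N+2$ in which every learner using $N$ observations has risk at least
\[
2^{-22}\,\omega(L\eps+1/N)
\]
on some $\eps$-imperfect instance.
\end{theorem}
\begin{proof}
Let $k=2N$. By Hoeffding's inequality, at most a fraction $e^{-6k/8}<2^{-k}$ of the unit vectors in $\{\pm1\}^{6k}/\sqrt{6k}$ have inner product above $\frac12$ with a given one. Greedy selection therefore gives unit vectors $c_b$, $b\in\{\pm1\}^k$, with pairwise inner products at most $\frac12$. Set
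\[
v_b=\tfrac13(c_b,1),\qquad w_b=\tfrac15(c_b,-\tfrac12).
\]
Then $\|v_b\|\le\frac12$, $\|w_b\|\le\frac14$, $v_b^\top w_b=\frac1{30}$, and $v_b^\top w_{b'}\le0$ for $b'\ne b$. Signal $j\in\{1,\dots,k\}$ uses coordinate $j$ of $a\in\R^k$ and the sets
\[
Y_\sigma=\conv\big(\{0\}\cup\{w_{b'}:b'_j=\sigma\}\big).
\]
Thus $v_b$ certifies $b_j$ at signal $j$, and $d=7k+2$.

Let $\Delta=L\eps+1/N$ and $\gamma=\frac1{12}\min\{1,\sqrt\Delta/\mu\}$. In instance $b$, the true parameter is $(\frac12,b/(2\sqrt k),v_b)$, the signal $j$ is uniform, and the observation is $\hat x_{b_j}$. We have
\[
\mu\gamma\le\sqrt{L\eps}+\frac1{12\sqrt N}\le\sqrt{L\eps}+\frac1{8\sqrt k},
\]
so every observation has loss at most $\eps$ by Lemma~\ref{lem:audit}.

Draw $b$ uniformly. With probability at least $1-N/k=\frac12$, the fresh signal $j$ is absent from the data. In that case $b_j$ is uniform and independent of the prediction, so $b_ju\le0$ with conditional probability at least $\frac12$. Since $\min\{\gamma,\gamma^2/\mu\}\ge\omega(\Delta)/144$, Lemma~\ref{lem:audit} shows that the risk, averaged over $b$, is at least $2^{-14}\omega(\Delta)/144\ge2^{-22}\omega(\Delta)$.
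\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:stat} identify the best dimension-free risk bound, up to a constant, for $L\le2^{-12}$. This restriction leaves $L/\mu$ arbitrary, and any regular model meets it after its utilities are multiplied by $2^{-12}$. Even with exact equilibria, a dimension-free guarantee of small constant risk requires $\Omega(\mu^{-2})$ observations. A single agent needs only $O(1)$.

\subsection{A Computational Lower Bound}

By Proposition~\ref{prop:bench}, the statistical obstacle vanishes when $N$ is much larger than $d$. We now show that the noise term $\omega(L\eps)$ persists for efficient learners, under a standard assumption \cite{bfkl}.

\begin{assumption}[LPN]\label{ass:lpn}
Let $b\in\FF_2^k$ be uniform. Consider independent samples $(r,\langle r,b\rangle+e)$, where $r\in\FF_2^k$ is uniform and $e$ is Bernoulli with mean $\frac18$. No randomized algorithm running in time polynomial in $k$ distinguishes these samples from uniform ones with non-negligible advantage.
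\end{assumption}

Reducing decryption to learning is a classical idea \cite{kv}. Here a tight bound requires two further properties. The auditor must certify the decrypted bit with a \emph{constant} margin, although $v$ and $y$ have bounded norm. Her best-response problem must also be tractable, since otherwise hardness could come from solving the game. We obtain both by letting her act as the prover in the sum-check protocol of Lund et al.\ \cite{lfkn}. The verifier has a small state, so the prover's strategies admit a small linear program, in the spirit of \cite{condon}.

\begin{lemma}[Parity polytopes]\label{lem:poly}
For each $k$ there are $m=k^{2+o(1)}$, vectors $v_b\in\R^m$ with $\|v_b\|\le\frac12$, and non-empty polytopes $W(r,\alpha)\subset\R^m$ in the ball of radius $\frac14$, indexed by $b,r\in\FF_2^k$ and $\alpha\in\FF_2$, such that
\[
\max_{w\in W(r,\alpha)}v_b^\top w\ \
\begin{cases}
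=\frac1{30}&\text{if }\langle r,b\rangle=\alpha,\\[2pt]
\in[-\frac1{30},-\frac1{60}]&\text{otherwise.}
\end{cases}
\]
Each $W(r,\alpha)$ is a linear image of the solution set of a rational linear program. The program and the map are computable from $(r,\alpha)$ in time polynomial in $k$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}[Efficient learners]\label{thm:comp}
Fix rational $0<\mu\le L\le2^{-12}$ and $\eps>0$, and let Assumption~\ref{ass:lpn} hold. There is a sequence of audit games, indexed by $k$, with the following properties.
\begin{enumerate}
\item The dimension is $d=k^{2+o(1)}$, and signals have $O(k^2)$ bits. Each best response is a convex quadratic program that can be written down in polynomial time.
\item Consider any learner whose sample size, training time and prediction time are polynomial in $k$. For all large $k$, its risk on some $\eps$-imperfect instance exceeds
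\[
2^{-22}\,\omega(L\eps).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Encode signs as bits by $[+1]=0$ and $[-1]=1$. A signal is a list $(r_i,\alpha_i)_{i\le k}$ in $\FF_2^k\times\FF_2$. Let $a$ be scalar and, using Minkowski sums, set
\[
Y_\sigma=\conv\Big(\{0\}\cup\frac1k\sum_{i=1}^kW(r_i,\alpha_i+[\sigma])\Big).
\]
To describe $Y_\sigma$, join the $k$ programs of Lemma~\ref{lem:poly} and scale their right-hand sides by a common variable in $[0,1]$. This proves the first item.

Let $\gamma_0=\min\{1,\sqrt{L\eps}/\mu\}$, and let $\gamma$ be the power of two in $(\gamma_0/8,\gamma_0/4]$. Instance $b\in\FF_2^k$ has true parameter $(\frac12,0,v_b)$. To generate an observation, draw $\sigma$ and $r_1,\dots,r_k$ uniformly. Draw independent Bernoulli$(\frac18)$ bits $e_1,\dots,e_k$, conditioned on at most $k/4$ of them being $1$. Set
\[
\alpha_i=\langle r_i,b\rangle+e_i+[\sigma],\qquad \hat x=\hat x_\sigma .
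\]
At least three quarters of the claims $\langle r_i,b\rangle=\alpha_i+[\sigma]$ are true, and at most one quarter of those with $[-\sigma]$ are true. By Lemma~\ref{lem:poly}, the maximum of $v_b^\top w$ over the Minkowski average is at least $\frac34\cdot\frac1{30}-\frac14\cdot\frac1{30}=\frac1{60}$ for $\sigma$. For $-\sigma$, it is at most $\frac14\cdot\frac1{30}-\frac34\cdot\frac1{60}<0$. Hence $v_b$ certifies $\sigma$.

By Lemma~\ref{lem:audit}, every observation has loss at most $\mu^2\gamma^2/L\le\eps$, and every prediction with $\sigma u\le0$ has loss at least $2^{-18}\omega(L\eps)$. Suppose that, for infinitely many $k$, a learner has risk at most $2^{-22}\omega(L\eps)$ on every instance $b$. By Markov's inequality, it achieves $\sigma u>0$ with probability at least $\frac{15}{16}$.

We build a distinguisher. Split $(N+1)k$ challenge samples into $N+1$ blocks. For each block, draw a uniform sign $\sigma$ and add $[\sigma]$ to all its labels, which produces a signal. Train the learner on the first $N$ signals and their profiles $\hat x_\sigma$, enforcing its time bound. Accept if its prediction on the last signal satisfies $\sigma u>0$. None of these steps uses $b$.

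On LPN samples, Hoeffding's inequality shows that the simulation is within total variation distance $(N+1)e^{-k/32}$ of instance $b$. The acceptance probability is then at least $\frac{15}{16}-o(1)$. On uniform samples, the last sign is independent of everything the learner sees, so the acceptance probability is at most $\frac12$. This contradicts Assumption~\ref{ass:lpn}.
\end{proof}

Algorithm~\ref{alg} matches this bound with $N=\lceil1/(L\eps)\rceil$ observations. In these games, its steps are monotone affine variational inequalities of polynomial size and projections onto balls. When $L\eps\ge\mu^4$, the suboptimality estimator matches it as well, by Proposition~\ref{prop:sub}.

The gap to unrestricted learners is unbounded. Take $\eps=\mu=L$ arbitrarily small. Every observed profile is then an $\eps$-equilibrium of a two-player zero-sum game, and polynomially many observations give risk $3\eps$ by Proposition~\ref{prop:bench}. Yet every polynomial-time learner has worst-case risk above $2^{-22}$.

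\section{Case Study: A Duopoly with an Inactive Firm}

\subsection{Setup}

It remains to ask whether the suboptimality loss attains the linear regime of \eqref{eq:omega}. Two firms with quantities $x_1,x_2\in[0,\frac12]$ show that it does not. The signal is $\zeta\in(0,\frac16]$, the parameter is $(\tau,\beta)\in\{\frac12\}\times[-\frac12,0]$, and
\begin{align*}
4U_1&=(4\tau+2\beta)\zeta x_1-\tau x_1^2,\\
4U_2&=\big(\beta+\tau(3\zeta-x_1)\big)x_2-\tau x_2^2 .
\end{align*}
Here
\[
4\Phi=\begin{pmatrix}2x_1-4\zeta&-2\zeta\\ x_1+2x_2-3\zeta&-1\end{pmatrix},\quad
4\nabla_xF=\begin{pmatrix}1&0\\ \frac12&1\end{pmatrix}.
\]
The model is therefore regular with $\mu=\frac3{16}$ and $L=\frac14$. In particular, the constant $\mu-L/2$ of \cite{feik} is positive.

\begin{proposition}[Square-root floor]\label{prop:duo}
For every $0<\eps\le\frac1{72}$, this model has an $\eps$-imperfect instance on which the empirical suboptimality loss has a unique minimizer, whose equilibrium has risk at least $\sqrt\eps/16$, for every $N$.
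\end{proposition}
\begin{proof}
Let $\beta^\star=-\frac12$, and let every observation have $\zeta=\sqrt{2\eps}$ and $\hat x=(3\zeta,0)$. The best responses are $x_1=(2+2\beta)\zeta$ and $x_2=(\beta+(3\zeta-x_1)/2)_+$. Thus firm~2 is optimal at $\hat x$ for every $\beta\le0$, and
\[
\lsub(\theta;\hat x)=(1-2\beta)^2\zeta^2/8 .
\]
This equals $\eps$ at $\beta^\star$, and its unique minimizer is $\beta=0$. The predicted equilibrium is $(2\zeta,\zeta/2)$. In the true game, firm~2 gains $\zeta/16-\zeta^2/32\ge\sqrt\eps/16$ by moving from this profile to $x_2=0$.
\end{proof}

\subsection{Discussion}

The loss examines firm~2 only against the observed quantity of its rival. It therefore allows the fit to move firm~2 to the threshold of entry at no cost. A small error in the rival's predicted quantity then triggers entry, which has a first-order cost in the true game. Algorithm~\ref{alg} sees this entry in its residual, and its risk is $O(\eps+1/N)$.

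\section{Concluding Remarks}

For regular models with $L\le2^{-12}$, one function describes the cost of learning from imperfect equilibria. Up to constants, the best dimension-free risk is $\omega(L\eps+1/N)$ and, under LPN, the best polynomial-time noise floor is $\omega(L\eps)$. The suboptimality loss attains this floor for $L\eps\ge\mu^4$, but its error need not be linear in $\eps$ at small noise. Our lower bounds are worst-case and give one player a high-dimensional action set, so they leave room for better guarantees in special classes such as networked Cournot games. We have not determined the exact joint dependence on $\eps$ and $d$ when $N$ is much larger than $d$.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Write $F=F(\theta;\cdot)$ and $x^\circ=x(\theta)$. Strong monotonicity, applied to profiles that differ in one block, makes each $U_i$ $\mu$-strongly concave in $x_i$. Summing over players and using the product form of $\X$ gives $\lsub\le G$. Also $G\le1$, because $\|F\|\le1$ and $\X$ has diameter at most $1$.

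For $z\in\X$, let each player deviate to $x_i+\frac\mu L(z_i-x_i)$. Smoothness gives
\[
\lsub(\theta;x)\ge\tfrac\mu L\Big[F(x)^\top(x-z)-\tfrac\mu2\|x-z\|^2\Big],
\]
which completes \eqref{eq:gap1}.

The equilibrium satisfies $F(x^\circ)^\top(z-x^\circ)\ge0$ for all $z\in\X$. By strong monotonicity,
\begin{equation}\label{eq:sm}
F(x)^\top(x-x^\circ)\ge\mu\|x-x^\circ\|^2 .
\end{equation}
Thus $G\ge\frac\mu2\|x-x^\circ\|^2$, which gives the left side of \eqref{eq:gap2}. For the right side, note that for every $z\in\X$,
\begin{align*}
F(x)^\top(x-z)&\le F(x)^\top(x-x^\circ)\\
&\quad+(F(x)-F(x^\circ))^\top(x^\circ-z),
\end{align*}
and each term is at most $\|x-x^\circ\|$.

Finally, $\lsub$ is a maximum of linear functions of $\theta$, with coefficient vectors $\sum_i[\varphi_i(z_i,x_{-i})-\varphi_i(x)]$. Since $\Phi$ is $1$-Lipschitz, such a vector is within $\frac12\sum_i\|z_i-x_i\|^2\le\frac12$ of $\Phi(x)^\top(x-z)$. Its norm is therefore at most $\frac32$.
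\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Both learners process the data in order and return the prediction rule of a uniformly random round. The rule of round $t$ is independent of observation $t$. Hence the risk equals $\E\frac1N\sum_t\lsub(\ts;x^t,s^t)$, where $x^t$ is the prediction at $s^t$.

\emph{One player.} Predict $x^t=x(\theta_t,s^t)$ and let $g_t=\varphi_1(x^t,s^t)-\varphi_1(\hat x^t,s^t)$. Then $\|g_t\|\le1$, $g_t^\top\theta_t\ge0$, and
\[
-g_t^\top\ts=\lsub(\ts;x^t,s^t)-\lsub(\ts;\hat x^t,s^t).
\]
Projected gradient descent from $\Pi_\Theta(0)$ with step $N^{-1/2}$ gives $\sum_tg_t^\top(\theta_t-\ts)\le\sqrt N$, and the claim follows.

\emph{Any number of players.} Take a $1/N$-net of $\Theta$ with at most $(3N)^d$ points, each of initial weight $1$. Let $x^t$ minimize the weighted sum of $\lsub(\theta;\cdot,s^t)$ over $\X(s^t)$. Then multiply the weight of $\theta$ by $1+(p_t-q_t)/2$, where $p_t=\lsub(\theta;x^t,s^t)$ and $q_t=\lsub(\theta;\hat x^t,s^t)$ lie in $[0,1]$. By the choice of $x^t$, the total weight never increases. Moreover,
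\[
1+\tfrac12(p_t-q_t)\ge(1+\tfrac{p_t}2)(1-\tfrac{q_t}2)\ge e^{0.4p_t-0.7q_t}.
\]
So every net point satisfies $0.4\sum_tp_t\le0.7\sum_tq_t+d\ln(3N)$. Applying this to the point nearest $\ts$, the risk is at most
\[
\frac3{2N}+\frac74\Big(\eps+\frac3{2N}\Big)+\frac{5d\ln(3N)}{2N},
\]
which is at most $2\eps+7d\ln(3N)/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta=L\eps+1/N$. The risk is at most $1$, so we may assume $\Delta\le1$. Fix a round and write $x=x^t$, $\hat x=\hat x^t$ and $F_\star=F(\ts;\cdot)$. Define
\begin{gather*}
D=\|x-\hat x\|,\qquad \hat G=G(\ts;\hat x),\\
A=F_\star(\hat x)^\top(x-\hat x)+\hat G+\tfrac\mu2D^2 .
\end{gather*}
Taking $z=x$ in the definition of $\hat G$ shows that $A\ge0$.

\emph{Progress.} We have $\|g_t\|\le D$, and $g_t^\top\theta_t\ge\mu D^2$ by \eqref{eq:sm}. Also $-g_t^\top\ts=A-\hat G-\frac\mu2D^2$. Since projections are non-expansive,
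\begin{align*}
\|\theta_t-\ts\|^2&-\|\theta_{t+1}-\ts\|^2\\
&\ge\mu\,g_t^\top(\theta_t-\ts)-\tfrac{\mu^2}4D^2\\
&\ge\mu A+\tfrac{\mu^2}4D^2-\mu\hat G .
\end{align*}
From now on, let $\E$ include the average over $t$. By \eqref{eq:gap1}, $\mu\,\E\hat G\le L\eps$. Telescoping, with $\|\theta_1-\ts\|\le1$, gives
\begin{equation}\label{eq:moments}
\E\hat G\le\frac\Delta\mu,\qquad \E A\le\frac\Delta\mu,\qquad \E D^2\le\frac{4\Delta}{\mu^2}.
\end{equation}

\emph{Loss of the prediction.} Let $z\in\X$ and $R=\|x-z\|\le1$. Testing the definition of $\hat G$ at $(\hat x+z)/2$ gives
\[
F_\star(\hat x)^\top(\hat x-z)\le2\hat G+\tfrac\mu4(D+R)^2 .
\]
Since $F_\star$ is $1$-Lipschitz and $\mu\le1$,
\begin{align*}
&F_\star(x)^\top(x-z)-\tfrac\mu2R^2\\
&\quad\le DR+F_\star(\hat x)^\top(x-\hat x)+2\hat G+\tfrac\mu4(D+R)^2-\tfrac\mu2R^2\\
&\quad\le A+\hat G+\tfrac32DR-\tfrac\mu4R^2 .
\end{align*}
Maximizing over $z$ and using \eqref{eq:gap1}, we obtain
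\[
\lsub(\ts;x)\le A+\hat G+\min\Big\{\frac{3D}2,\frac{9D^2}{4\mu}\Big\}.
\]
The iterate $\theta_t$ is independent of observation $t$, so the risk is the mean of the left side. By \eqref{eq:moments} and Jensen's inequality, it is at most
\[
\frac{2\Delta}\mu+\min\Big\{\frac{3\sqrt\Delta}\mu,\frac{9\Delta}{\mu^3}\Big\}
\le11\min\Big\{\frac{\sqrt\Delta}\mu,\frac\Delta{\mu^3}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
\emph{Regularity.} Every profile has norm at most $\frac12$, and $\Theta$ lies in the unit ball. For any $\theta=(\tau,a,v)\in\R^d$, differentiation gives
\[
F(\theta;x)=(2\tau M+S_v)x-\big(\tfrac{a_j}4,\tfrac{a_j}4,\tfrac\gamma2v,\tfrac\gamma2v\big).
\]
Here $M$ is symmetric with eigenvalues $\mu$ and $2L-\mu$. The matrix $S_v$ is skew-symmetric with zero diagonal blocks, and its agent--auditor block has both rows equal to $\frac14(-v^\top,v^\top)$. Thus $\|S_v\|=\|v\|/2$.

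It follows that $\|2\tau M+S_v\|\le4L|\tau|+\|v\|/2\le\|\theta\|$ and $\|F(\theta;0)\|\le\|\theta\|/2$. These imply both bounds on $\Phi$. For $\tau=\frac12$, the map $F$ is $\mu$-strongly monotone. The own-action curvature is $L$ for each agent and $\mu$ for the auditor.

For the two remaining claims, we may assume $\sigma=+1$ by symmetry.

\emph{The observation.} At $\hat x_\sigma$, the auditor's gain from playing $y$ is $\gamma v^\top y_--\frac\mu2\|y\|^2\le0$. An agent can only lower its action. Lowering it by $\eta\ge0$ gains
\[
(\mu\gamma-a_j/4)\eta-\tfrac L2\eta^2\le(\mu\gamma-a_j/4)_+^2/(2L).
\]
Summing over the two agents proves the first claim.

\emph{A wrong prediction.} Let $x=(u_1,u_2,y)$ with $u\le0$. Choose $w\in Y_+$ with $v^\top w\ge\frac1{64}$, and set
\[
\lambda=\min\{1,\gamma/(8\mu)\},\qquad \bar y=(\lambda w,0).
\]
Let $V_0$ be $V$ without its last term. That term lies in $[0,2(L-\mu)\gamma^2]$, and $V_0$ is additively separable in $u_1$ and $u_2$. Hence the agents' gains from unilateral deviations to $\gamma$ sum to at least
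\[
V_0(u_1,u_2,y)-V_0(\gamma,\gamma,y)-4(L-\mu)\gamma^2 .
\]
The auditor gains $V_0(u_1,u_2,\bar y)-V_0(u_1,u_2,y)$ by deviating to $\bar y$. Using $a_j\ge0$, $u\le0$, $v^\top y_-\le0$ and $\|w\|\le\frac14$, we have
\begin{gather*}
V_0(\gamma,\gamma,y)\le\mu\gamma^2,\\
V_0(u_1,u_2,\bar y)\ge\frac{\lambda\gamma}{128}-\frac{\mu\lambda^2}{32}\ge\frac{\lambda\gamma}{256}.
\end{gather*}
Adding the gains gives $\lsub(\theta;x)\ge\lambda\gamma/256-4L\gamma^2$. Let $\Gamma=\min\{\gamma,\gamma^2/\mu\}$. Then $\lambda\gamma\ge\Gamma/8$ and $4\gamma^2\le\Gamma$, so
\[
\lsub(\theta;x)\ge(2^{-11}-L)\Gamma\ge2^{-12}\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $h\ge2$ be the least integer with $h^h\ge k$. Let $\FF\supset\FF_2$ be the field whose size $q$ is the power of four in $[8h^2,32h^2)$. For large $k$ we have $h^h\le ehk$ and $h=o(\log k)$. Hence both $q^h$ and $q^{h+1}$ are $k^{2+o(1)}$.

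Fix $H\subset\FF$ with $|H|=h$, and identify $\{1,\dots,k\}$ with a subset of $H^h$. For $b\in\FF_2^k$, let $\tilde b$ be the polynomial on $\FF^h$ with individual degrees below $h$ that equals $b$ on this subset and vanishes on the rest of $H^h$. Define $\tilde r$ in the same way. Then
\[
\langle r,b\rangle=\sum_{\rho\in H^h}\tilde r(\rho)\tilde b(\rho).
\]

\emph{The protocol.} We recall the argument of \cite{lfkn}. Let $\mathcal P$ be the set of univariate polynomials over $\FF$ of degree below $2h$, and write $\Sigma f=\sum_{\xi\in H}f(\xi)$. A \emph{strategy for $\alpha$} assigns $p_\rho\in\mathcal P$ to each string $\rho$ over $\FF$ of length below $h$, subject to
\[
\Sigma p_\emptyset=\alpha,\qquad \Sigma p_{\rho\xi}=p_\rho(\xi)\quad(|\rho|\le h-2,\ \xi\in\FF).
\]
Strategies exist by interpolation. For a string $\rho\xi$ of length $h$, put $p(\rho\xi)=p_\rho(\xi)$. The acceptance probability is
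\[
\mathrm{acc}(p)=\Pr_{\rho\in\FF^h}\big[p(\rho)=\tilde r(\rho)\tilde b(\rho)\big].
\]
The honest polynomials $p^\circ_\rho(\xi)=\sum_{\eta\in H^{h-|\rho|-1}}(\tilde r\tilde b)(\rho,\xi,\eta)$ form a strategy for $\langle r,b\rangle$ with $\mathrm{acc}(p^\circ)=1$.

If $\alpha\ne\langle r,b\rangle$, then every strategy $p$ for $\alpha$ has $p_\emptyset\ne p^\circ_\emptyset$. Whenever $p_\rho\ne p^\circ_\rho$, a uniform $\xi$ satisfies $p_\rho(\xi)\ne p^\circ_\rho(\xi)$ except with probability at most $2h/q$. This forces $p_{\rho\xi}\ne p^\circ_{\rho\xi}$ or, at the last level, rejection. By a union bound, $\mathrm{acc}(p)\le2h^2/q\le\frac14$.

\emph{The embedding.} For $(\rho,\beta)\in\FF^h\times\FF$, define
\begin{align*}
c_b(\rho,\beta)&=q^{-h/2}\,\mathbf 1\{\tilde b(\rho)=\beta\},\\
c_{r,p}(\rho,\beta)&=q^{-h/2}\,\mathbf 1\{\tilde r(\rho)\ne0,\ p(\rho)=\tilde r(\rho)\beta\}.
\end{align*}
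Each vector has at most one nonzero entry per $\rho$, so its norm is at most $1$. With $\kappa=\Pr_\rho[\tilde r(\rho)=p(\rho)=0]$, set
\[
v_b=\tfrac13(c_b,1),\qquad w(r,p)=\tfrac15\big(c_{r,p},\kappa-\tfrac12\big).
\]
These are rational vectors of dimension $m=q^{h+1}+1$, with norms at most $\frac12$ and $\frac14$, respectively. Since $c_b^\top c_{r,p}+\kappa=\mathrm{acc}(p)$,
\[
v_b^\top w(r,p)=\big(\mathrm{acc}(p)-\tfrac12\big)/15 .
\]
Let $W(r,\alpha)$ be the convex hull of the vectors $w(r,p)$ over all strategies $p$ for $\alpha$. It does not depend on $b$, and the stated maxima follow.

\emph{The linear program.} Introduce variables $\nu_{\rho,f}\ge0$ for $|\rho|<h$ and $f\in\mathcal P$. There are at most $q^{3h}=k^{6+o(1)}$ of them. Require $\nu_{\emptyset,\cdot}$ to be a probability vector supported on $\{f:\Sigma f=\alpha\}$. For all $|\rho|\le h-2$ and $\xi,\beta\in\FF$, require
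\begin{equation}\label{eq:flow}
\sum_{f:\,\Sigma f=\beta}\nu_{\rho\xi,f}=\sum_{f:\,f(\xi)=\beta}\nu_{\rho,f}.
\end{equation}
The marginals $\nu_{\rho,f}=\Pr[p_\rho=f]$ of any random strategy for $\alpha$ are feasible.

Conversely, let $\nu$ be feasible. Draw $p_\emptyset$ from $\nu_{\emptyset,\cdot}$. Given $p_\rho$, draw each $p_{\rho\xi}$ from $\nu_{\rho\xi,\cdot}$ conditioned on $\Sigma f=p_\rho(\xi)$. By \eqref{eq:flow} and induction on $|\rho|$, this is well defined and produces a random strategy for $\alpha$ with marginals $\nu$.

Finally, $w(r,p)$ is a sum, over strings $\rho$ of length $h-1$, of explicit vectors that depend only on $r$, $\rho$ and $p_\rho$. Its expectation is therefore a linear function of $\nu$. The image of the feasible set under this function is exactly $W(r,\alpha)$.
\end{proof}

\end{document}
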